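# Recovery Thresholds for Class-Based Optimal Transport: The Power and Limits of Finite-Sum Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart hidden classes must be before a convex regularizer can make optimal transport (OT) respect them. The two domains are Gaussian mixtures in dimension $d$ with separation $\Delta$. The regularizer is any sum of $s$ convex terms, each depending on three linear forms of the plan and of auxiliary variables. We identify a threshold at $\log s\approx\sqrt d/\Delta^2$. Below it, every such regularizer sends no more mass to the correct class than chance would. Above it, for $\Delta\ge d^{1/12}$, a sum-of-norms regularizer routes almost all mass correctly. For two classes and $\Delta$ polynomially larger than $d^{1/8}$, a program of the same size returns exactly the entropic plan between corresponding classes, with no misrouted mass. The lower bounds are unconditional and follow from a Gaussian comparison inequality for convex functions with short descriptions.

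## 1 Introduction

Optimal transport couples two distributions at the least possible cost. In applications such as domain adaptation, both distributions consist of classes, and a plan is useful to the extent that it keeps corresponding classes together. Rahbar et al. (2023) asked which geometries allow this to be done efficiently when the classes are hidden. They showed that a sum-of-norms (SON) regularizer produces a block-constant plan revealing the classes, provided that the classes are far apart compared with their spread. Ordinary OT can then be run inside each pair of classes. Their objective is a finite sum of simple convex terms, which makes incremental algorithms applicable.

Our central question is how much the best regularizer of this kind can achieve. For Gaussian classes in dimension $d$, unregularized OT preserves the classes once their separation $\Delta$ exceeds roughly $d^{1/4}$. With enough samples, however, the classes can be identified at logarithmic separation. One might expect a well-designed regularizer to close this gap.

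We show that a regularizer with $s$ terms gains at most a factor of about $\log s$ in the squared separation, and that this gain is attained for all $s$ up to about $\exp(d^{1/3})$. In particular, no finite-sum regularizer of polynomial size improves on unregularized OT by more than logarithmic factors.

**Computational consequences:** The block-constant plan turns out to be an unnecessarily expensive target. For two classes, the final plan of the two-stage procedure, with entropic OT in the second stage, solves a single program of size about $\exp(\sqrt d/\Delta^2)$. The intermediate block-constant plan is out of reach until this exponent is squared. The reason is that a small program can follow the classes only if its plan also follows the noise.

**Summary of contributions:**

i. In Section 2, we define the size of a regularizer. The definition covers SON, group, quadratic and entropic penalties, and all linear and second-order cone programs.

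ii. In Section 3, we bound the class accuracy of every regularizer of a given size, for arbitrary class means. We also treat SON with Gaussian kernel weights computed from the data.

iii. In Section 4.1, we construct a SON regularizer that matches this bound and attains the optimal error exponent above the threshold.

iv. In Section 4.2, we obtain exact class preservation at the same threshold for two classes.

### 1.1 Relation to Literature

SON clustering was developed by Lindsten et al. (2011) and Hocking et al. (2011). The separation $d^{1/4}$ is familiar from distance-based clustering (Dasgupta and Schulman, 2000). Spectral and semidefinite methods overcome it (Vempala and Wang, 2004; Giraud and Verzelen, 2018).

**Regularized OT:** Entropic, quadratic and class-based penalties were proposed by Cuturi (2013), Blondel et al. (2018) and Courty et al. (2017). Sufficient conditions for recovering a block plan are given by Rahbar et al. (2023) for SON and by Maunu (2025) for the nuclear norm. Failure results are known for particular convex clustering programs (Awasthi et al., 2015; Del Pia et al., 2020; Dunlap and Mourrat, 2021). Our bounds apply to a whole class of programs and exclude even a constant advantage over chance.

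**Size of convex programs:** Our notion of size extends that of Yannakakis (1991). The closest antecedent of our comparison inequality is due to Fawzi (2021). Building on Klartag and Regev (2011), he showed that a polytope containing the $N\times N$ density matrices and having comparable Gaussian width has extension complexity at least $\exp(cN^{1/3})$. Song and Parrilo (2021) allowed small semidefinite blocks.

The operator in our Lemma A.2 is in the spirit of pseudo-calibration (Barak et al., 2016), which Brown-Cohen and Raghavendra (2020) applied to general linear programs. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) use noise to prove exponential bounds for semidefinite programs, and the former also work over dyadic noise scales. These results concern the values that a relaxation can certify. We control the optimizer of an arbitrary program, which need not relax any combinatorial problem.

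## 2 Problem Formulation and Finite-Sum Regularized Optimal Transport

### 2.1 Problem Formulation

Fix $K\ge2$ and let $n=Km\ge16$. The hidden labelings $\sigma,\tau:[n]\to[K]$ are independent and uniform among those with $m$ points per class. The source and target samples are
$$y_i=\theta_{\sigma_i}+g_i,\qquad y_j'=\theta'_{\tau_j}+g_j',$$
where $g_i,g_j'$ are independent standard Gaussian vectors in $\mathbb R^d$. The cost is $D_{ij}=\frac12\|y_i-y'_j\|^2$. Let $\mathcal B$ be the set of nonnegative $n\times n$ matrices with row and column sums $1/n$.

On $\mathcal B$, the cost $\langle D,X\rangle$ equals $-\langle A,X\rangle$ plus a constant, where $A_{ij}=\langle y_i,y_j'\rangle$. Translating a domain changes only the constant, so we center the means in each domain. Let $\Theta,\Theta'$ be the $K\times d$ matrices of centered means, let $\Delta\geq1$ bound their operator norms, and put
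$$\epsilon=\Delta^2/\sqrt d .$$
The *regular configuration* has $\theta_\alpha=\theta'_\alpha=\Delta\mathbf e_\alpha$, up to translations.

We write $J$ for an all-ones matrix, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\ell=\log n$. The positive constants $c,C$ depend only on $K$ and may change between occurrences.

**Definition 1.** Let $E_{ij}=\mathbf 1[\sigma_i=\tau_j]$. The *ideal plan* is $X^*=KE/n^2$. The *accuracy* and *error* of $X\in\mathcal B$ are
$$\mathrm{acc}(X)=\langle E,X\rangle,\qquad \mathrm{err}(X)=\tfrac12\|X-X^*\|_1\ \ge\ 1-\mathrm{acc}(X).$$

Accuracy is the mass moved between corresponding classes, a measure also used by Schmidt et al. (2026). The independent coupling $J/n^2$ has accuracy $1/K$.

### 2.2 Optimal Transport with Finite-Sum Regularizers

We consider the programs
$$\min_{X\in\mathcal B}\ \langle D,X\rangle+\Omega(X),\tag{1}$$
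where $\Omega$ has a finite infimum on $\mathcal B$.

**Definition 2.** A function $\Omega$ has *size* $s$ if
$$\Omega(X)=\inf_z\sum_{p=1}^s\phi_p(\mathcal A_p(X,z)),$$
where $z$ is a finite vector of auxiliary variables, each $\mathcal A_p$ is an affine map into $\mathbb R^3$, and each $\phi_p:\mathbb R^3\to\mathbb R\cup\{+\infty\}$ is convex.

We assume no symmetry, smoothness or bound on the coefficients. A linear constraint is one term. The Euclidean norm of $N$ linear forms takes $O(N)$ terms, by chaining constraints $\sqrt{u^2+v^2}\le w$. Entropic and quadratic penalties therefore have size $O(n^2)$. The SON regularizer
$$\sum_{l,k}R_{lk}\|x_l-x_k\|+\sum_{l,k}S_{lk}\|x^l-x^k\|\tag{2}$$
on the rows $x_l$ and columns $x^l$ of $X$ has size $O(n^3)$.

Unless stated otherwise, $\Omega$ is chosen before sampling, although it may depend on the means. Some such restriction is necessary, since unrestricted access to the samples would allow the answer to be computed separately and written into $\Omega$.

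## 3 Main Theoretical Results

**Geometric threshold:** We first state our results for the regular configuration, where they reduce to a comparison of two exponents.

**Theorem 3.1.** *Consider the regular configuration with $d\to\infty$ and $d\le n\le d^{O(1)}$. Let $\Delta^2=d^{1/2-a}$ and $s=\lceil\exp(d^b)\rceil$ for fixed $0<a<1/2$ and $b>0$. In each part, the regularizer is fixed first and the conclusion holds with probability $1-o(1)$.*

1. *If $b<a$, then for every regularizer of size $s$, all solutions of (1) have accuracy at most $1/K+o(1)$.*
2. *If $b>a$ and $a\le1/3$, there is a regularizer of size $s$ under which every source point sends a fraction $1-o(1)$ of its mass to its own class.*
3. *If $b>a$, $a<1/4$ and $K=2$, there is a regularizer of size $s$ whose unique solution is the entropic OT plan between corresponding classes. Its accuracy is exactly $1$.*
4. *If $a<b<2a$, then for every regularizer of size $s$, all solutions have error at least $d^{a-b-o(1)}$. If also $b\le1/3$, some regularizer of size $s$ attains error $d^{a-b+o(1)}$.*

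*Proof.* See Appendix E.

Unregularized OT has accuracy $1$ when $\Delta^2\ge C\sqrt{d\ell}$, because every cost within a class is then smaller than every cost across classes. Part 1 shows that improving this separation by any power of $d$ requires size $\exp(d^{\Omega(1)})$. The obstruction comes from the form of the program: for $n\ge d$, semidefinite programming clusters each domain exactly at $\Delta^2\ge C\ell$ (Giraud and Verzelen, 2018).

**General lower bound:** The next result holds for arbitrary means and sample sizes. Put
$$\ell_s=\log(sn)\,(\log\log(sn))^4 .$$

**Theorem 3.2.** *Suppose that $C\ell_s\epsilon^2\le1$ and $0<\beta\le1/8$. Let $\mathcal R$ be a finite family of regularizers of size $s$. With probability at least $1-1/n-C|\mathcal R|e^{-cn\epsilon^2\beta^2}$, every solution $X$ of (1), for every $\Omega\in\mathcal R$, satisfies*
$$\mathrm{acc}(X)\le\frac1K+C\ell_s\epsilon\sqrt\ell+\beta,\qquad \mathrm{err}(X)\ge\frac{c}{1+\ell_s\epsilon\sqrt\ell}.$$

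*Proof.* See Appendix B.

The family $\mathcal R$ allows tuning parameters to be selected from a large grid, even by someone who knows the labels. Both bounds follow from the inequality
$$\mathrm{acc}(X)-\frac1K\le\frac{C\ell_s\Delta^2}{d}\langle A,X\rangle+\beta.\tag{3}$$
The ideal plan has $\langle A,X^*\rangle=O(\Delta^2)$. An accurate solution of a small program must have a much larger value of $\langle A,X\rangle$, which it can obtain only by fitting the noise.

In practice, the weights in (2) are computed from the samples. Gaussian kernels do not help unless their bandwidth is at most about $\Delta^2$. Below the threshold, this is far smaller than the scale $\sqrt d$ on which squared distances fluctuate.

**Theorem 3.3.** *In (2), take $R_{lk}=\lambda_1e^{-\|y_l-y_k\|^2/h}$ and $S_{lk}=\lambda_2e^{-\|y'_l-y'_k\|^2/h}$ for any fixed $\lambda_1,\lambda_2\ge0$ and $h>0$. Every measurable choice of a solution $X$ satisfies*
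$$\mathbb E\,\mathrm{acc}(X)\le\frac1K+C\ell^2\Big(\epsilon+\frac{\Delta}{\sqrt h}\Big)+\frac Cn .$$

*Proof.* See Appendix B.3.

**Comparison principle:** Our main tool says that, for a convex function with a short description, a random low-rank signal is worth no more than moderately amplified Gaussian noise.

**Theorem 3.4.** *Let $\Omega$ on $\mathbb R^M$ have size $s$, have a finite infimum, and equal $+\infty$ outside the unit ball. Put $\Phi(A)=\sup_X\{\langle A,X\rangle-\Omega(X)\}$. Let the coordinates of $W$ be centered quadratic forms $x^\top Qx-\operatorname{tr}Q$ of a standard Gaussian vector $x$, and let $Z$ be a centered Gaussian vector with the same covariance as $W$. For $0<\delta<1/2$, set $k=\lceil C\log(s/\delta)\rceil$ and $L=C\sqrt k\log^2k$, with $C$ universal. Then, for every $A$,*
$$\mathbb E\,\Phi(A+W)\le\mathbb E\,\Phi(A+LZ)+\delta\,(\mathbb E\|W\|^2)^{1/2}.$$

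*Proof.* See Appendix A.

## 4 Regularizers Attaining the Threshold

### 4.1 A Sum-of-Norms Scheme

Our first scheme clusters many small groups of columns by enumeration and averages the results. The class signal adds coherently across groups, while the noise does not. This is related to the square-root saving in the classical protocol of Raz (1999) for the vector-in-subspace problem.

Let $q$ be an integer with $C\ell\le q\le\sqrt n$. Fix $n$ partitions of the columns into groups with between $q$ and $2q$ elements, such that any two columns share a group at most $4q$ times. Independent random partitions have this property with positive probability, by Chernoff's bound. Let $\mathcal G$ be the list of all their groups.

For $T\in\mathcal G$, each partition of $T$ into exactly $K$ nonempty parts defines an $n\times n$ projection that averages within the parts and vanishes outside $T$. Let $\mathcal P(T)$ be the set of these projections, and define
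$$\Omega(X)=\min\Big\{\frac1{2n\lambda}\sum_{T\in\mathcal G}\Big(\sum_{\Pi\in\mathcal P(T)}\|V_{T,\Pi}\|\Big)^2:\ X=\frac J{n^2}+\frac1n\sum_{T,\Pi}V_{T,\Pi}\Pi\Big\}.\tag{4}$$
The minimum is over $n\times n$ matrices $V_{T,\Pi}$. This regularizer has size at most $Cn^4K^{2q}$.

**Theorem 4.1.** *Consider the regular configuration with $n\ge d$. Suppose that $q$ and $\Delta^2$ lie in $[C\ell,\sqrt d]$, that $q\Delta^8\ge Cd\ell$, and that*
$$\eta:=C\sqrt\ell\,\Big(\frac1\Delta+\frac1{q\epsilon}\Big)<1 .$$
*Take $\lambda=(1-\eta)K/(n^2\Delta^2)$ in (4). With probability at least $1-1/n$, the solution of (1) is unique and satisfies $X\ge(1-\eta)X^*$ entrywise. In particular, $\mathrm{err}(X)\le\eta$.*

*Proof.* See Appendix C.

### 4.2 Exact Class Preservation by an Entropic Scheme

Let $K=2$. The *class-wise entropic plan* $X^\lambda$ minimizes $\langle D,X\rangle+\lambda\sum X_{ij}\log X_{ij}$ over the plans of accuracy $1$. To compute it without the labels, we lift the entropy in the manner of Sherali and Adams (1990).

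Introduce formal variables $e_j,z_j$ for $j\in[n]$. For a given row, $e_j$ stands for the indicator that column $j$ is in its class, and $z_j$ for the rescaled mass sent there. Write $z_T=\sum_{j\in T}z_j$ and $\chi_j=2e_j-1$. For each row $i$, the auxiliary variables include a linear functional $\tilde{\mathbb E}_i$ on polynomials of degree at most two in $(e,z)$. We impose three constraints.

**(a)** We have $\tilde{\mathbb E}_i1=1$ and $\tilde{\mathbb E}_iz_j=\tilde{\mathbb E}_i[e_jz_j]=mnX_{ij}$. Also, $\tilde{\mathbb E}_i[(z_{[n]}-m)f]=0$ for every affine $f$.

**(b)** We have $\tilde{\mathbb E}_i[\chi\chi^\top]=\Sigma$, where $\Sigma$ is common to all rows and $\Sigma\mathbf 1=0$.

**(c)** For every $i$ and every set $T$ of $q$ columns, there are a probability vector $(p_S)_{S\subseteq T}$ and reals $(w_S)_{S\subseteq T}$ such that, for all $j,j'\in T$,
$$\tilde{\mathbb E}_ie_j=\sum_{S\ni j}p_S,\quad \tilde{\mathbb E}_i[e_je_{j'}]=\sum_{S\ni j,j'}p_S,\quad \tilde{\mathbb E}_i[e_jz_T]=\sum_{S\ni j}w_S,\quad \tilde{\mathbb E}_iz_T^2\ge\sum_S\frac{w_S^2}{p_S}.$$
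Here $w^2/0$ is $0$ for $w=0$ and $+\infty$ otherwise.

Let $\phi(u_0,u_1,u_2)$ be the infimum of $\int z\log z\,d\nu$ over nonnegative measures $\nu$ on $[0,2]$ with $\int z^r d\nu=u_r$ for $r=0,1,2$. This function is convex. Define
$$\Omega(X)=\frac{\lambda}{mn}\inf\sum_{i,j}\phi\big(\tilde{\mathbb E}_ie_j,\ \tilde{\mathbb E}_iz_j,\ \tilde{\mathbb E}_iz_j^2\big),\tag{5}$$
with the infimum subject to (a)–(c). Its size is $n^{O(q)}$.

**Theorem 4.2.** *In the setting of Theorem 3.1, let $K=2$ and $a<1/4$. Take $\lambda=\sqrt d\log n$ and $q=\lceil64\lambda/\Delta^2\rceil$ in (5). With probability $1-o(1)$, the unique solution of (1) is $X^\lambda$.*

*Proof.* See Appendix D.

**Comment:** The entropy encourages the variables $z_j$ to copy the data. Constraint (a) then acts like an eigenvector equation involving the data, although it was written before sampling. The idea that local constraints can imitate spectral arguments appears in O'Donnell and Schramm (2019).

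## 5 Conclusion

We located the threshold for class-based OT with finite-sum regularizers at $\log s\approx\sqrt d/\Delta^2$. Accuracy passes there from chance to $1-o(1)$, and for two classes to exactly $1$.

Two questions remain open. The lower bound in Theorem 3.1 holds for all $a<1/2$, but we match it only for $a\le1/3$. We also do not know whether exact class preservation is possible at this threshold when $K\ge3$ or $a\ge1/4$.

## A Proof of Theorem 3.4

We construct a linear map that turns solutions for the input $W$ into solutions for the input $Z$. Linearity preserves affine relations. The main work is to show that the map almost preserves nonnegativity.

### A.1 A Bound on the Hessian

For a polynomial $p$ on $\mathbb R^N$, put $p_u=\exp(-\frac u2\sum_i\partial_i^2)\,p$. If $B$ is a standard Brownian motion, then $p_u(B_u)$ is a martingale starting at $p(0)$. Write $y_-=\max(-y,0)$. Constants in this appendix are universal.

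**Lemma A.1.** *Let $p$ have degree at most $k$, where $k\ge3$, and let $p(0)\le0$. If $v$ is exponential with rate $2k$ and independent of $B$, then*
$$\|\nabla^2p(0)\|^2\le Ck^2\log^4k\;\mathbb E\,[p_v(B_v)_-^2].$$

*Proof.* Denote the last expectation by $S^2$. For a standard Gaussian $g$, write
$$f_u(g)=p_u(\sqrt u\,g)=\sum_{j\le k}u^{j/2}H_j(g),$$
where $H_j$ lies in the $j$th Hermite space. Then $\|H_2\|_{L^2}=\|\nabla^2p(0)\|/\sqrt2$. Gaussian hypercontractivity (Nelson, 1973) gives
$$\|f_u\|_{L^r}\le\|f_{u'}\|_{L^{r'}}\quad\text{if }1<r'\le r\text{ and }u(r-1)\le u'(r'-1).\tag{6}$$

The quantity $\mathbb E(f_u)_-^2$ is nondecreasing in $u$, so it is at most $S^2/\mathbb P(v\ge u)=S^2e^{2ku}$. Since $\mathbb Ef_u\le0$, it follows that
$$\|f_u\|_{L^1}\le2Se^{ku}.\tag{7}$$
If $S=0$, then $p=0$ and we are done.

Otherwise, let $I$ be the least positive integer with $2^I\ge kI$, and put $\beta=1/I$. Define $N(u)=\log_+\big(\|f_u\|_{L^{1+\beta}}/(2S)\big)$. By (6) and Hölder's inequality, with $\vartheta=(1+\beta)/(2+\beta)$,
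$$\|f_u\|_{L^{1+\beta}}\le\|f_{2u}\|_{L^{1+\beta/2}}\le\|f_{2u}\|_{L^1}^{1-\vartheta}\|f_{2u}\|_{L^{1+\beta}}^{\vartheta}.$$
Together with (7), this yields
$$\frac{N(u)}{ku}\le1+\Big(1+\frac\beta2\Big)\frac{N(2u)}{2ku}.$$

Hypercontractivity also gives $\|f_1\|_{L^4}\le3^{k/2}\|f_1\|_{L^2}$. Hölder's inequality then gives $\|f_1\|_{L^2}\le3^k\|f_1\|_{L^1}$, so $N(1)\le3k$. Iterating $I$ times, with $u_0=2^{-I}$, we get $N(u_0)\le ku_0\sqrt e\,(I+3)\le7$. A last application of (6) shows that
$$\beta u_0\|H_2\|_{L^2}\le\|f_{\beta u_0}\|_{L^2}\le\|f_{u_0}\|_{L^{1+\beta}}\le2e^7S.$$
Finally, $1/(\beta u_0)=I2^I\le Ck\log^2k$. ∎

### A.2 An Almost Positive Operator

**Lemma A.2.** *Let $W_l=x^\top Q_lx-\operatorname{tr}Q_l$, with $Q_l$ symmetric, be finitely many orthonormal random variables. Let $Z_l$ be independent standard Gaussians. For $k\ge3$ and $t=c/(\sqrt k\log^2k)$, there is a linear map $\mathcal T$ from bounded measurable functions of $x$ to polynomials in $(Z_l)$ such that*
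$$\mathcal T1=1,\qquad\mathbb E\,\mathcal Tb=\mathbb Eb,\qquad\mathbb E[Z_l\,\mathcal Tb]=t\,\mathbb E[W_lb],$$
*and*
$$\mathbb E(\mathcal Tb)_-^2\le2e^{-k/2}\,\mathbb Eb^2\quad\text{whenever }b\ge0.\tag{8}$$

*Proof.* Let $b=\sum_jb_j$ be the Hermite expansion, and define $p$ by $p_1=\sum_{j\le k}b_j$. Put $\mathcal D_l=\langle Q_l,\nabla^2\rangle$. Then $p(0)=\mathbb Eb$ and $\mathcal D_lp(0)=\mathbb E[W_lb]$. The matrices $\sqrt2Q_l$ are orthonormal, so $\sum_l(\mathcal D_lf)^2\le\frac12\|\nabla^2f\|^2$ for every polynomial $f$.

Take independent Brownian motions $Z_l(w)$, $0\le w\le1$, ending at $Z_l$. Define
$$p^{w}=\exp\Big(t\sum_lZ_l(w)\mathcal D_l-\frac{t^2w}2\sum_l\mathcal D_l^2\Big)p,\qquad\mathcal Tb=p^{1}(0).$$
The operators commute and the series terminates. Itô's formula gives $dp^w=t\sum_l\mathcal D_lp^w\,dZ_l(w)$, from which the three identities follow.

To prove (8), let $u$ be exponential with rate $k$, and define the potential
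$$\Psi(f)=\mathbb E\,[f_u(B_u)_-^2]$$
on polynomials $f$ of degree at most $k$. Apply Lemma A.1 to $f_u(B_u+\cdot)$ on the event $f_u(B_u)<0$. The density of $u+v$ is $2k(e^{-ky}-e^{-2ky})$, which is at most twice that of $u$. Hence
$$\mathbb E\big[\mathbf 1_{f_u(B_u)<0}\|\nabla^2f_u(B_u)\|^2\big]\le Ck^2\log^4k\;\Psi(f).\tag{9}$$

For fixed $(u,y)$, the process $w\mapsto(p^w)_u(y)$ is a martingale. Apply Itô's formula to its squared negative part, which is permitted because $y\mapsto y_-^2$ has a Lipschitz derivative. Averaging over $(u,B_u)$ and using (9), we obtain
$$\mathbb E\Psi(p^w)\le\Psi(p)+Ct^2k^2\log^4k\int_0^w\mathbb E\Psi(p^{w'})\,dw'.$$
For small $c$, Grönwall's inequality gives $\mathbb E\Psi(p^1)\le e^{k/10}\Psi(p)$.

Now suppose that $b\ge0$. For $u\le1$, the function $\sum_ju^{j/2}b_j$ is an Ornstein–Uhlenbeck average of $b$, so it is nonnegative. The negative part of its truncation at degree $k$ is bounded by the omitted tail, and so has second moment at most $u^k\mathbb Eb^2$. For $u\ge1$, the whole truncation has second moment at most $u^k\mathbb Eb^2$. Therefore
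$$\Psi(p)\le\frac{k!}{k^k}\,\mathbb Eb^2\le2^{1-k}\,\mathbb Eb^2.$$
Jensen's inequality gives $f(0)_-^2\le\Psi(f)$, and (8) follows. ∎

Applying (8) to $1\pm b$ shows that
$$\|\mathcal Tb\|_{L^2}\le7\quad\text{whenever }|b|\le1.\tag{10}$$

### A.3 Transferring Solutions

After adding one affine term to $\Omega$ and rescaling, we may assume that $A=0$, $\inf\Omega=0$ and $\mathbb E\|W\|^2=1$. Then $\Phi(0)=0$ and $\Phi$ is 1-Lipschitz. Also $M\le3s$, since otherwise $\Omega$ would be invariant along some line. Expand $W$ in orthonormal centered quadratic forms $W_l$, and obtain $Z$ by replacing each $W_l$ with $Z_l$.

Call $\xi=(X,z,v_1,\dots,v_s)$ *feasible* if every $\zeta_p(\xi)=(\mathcal A_p(X,z),v_p)\in\mathbb R^4$ lies in the epigraph of $\phi_p$. Put $v(\xi)=\sum_pv_p$. Feasible points have $\|X\|\le1$ and $v(\xi)\ge0$, and $\Phi(w)$ is the supremum of $\langle w,X\rangle-v(\xi)$ over them.

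Round $W$ to a vector $\hat W$ taking finitely many values, with $\|\hat W\|\le1/\delta$ and $\mathbb E\|W-\hat W\|\le2\delta$. For each value choose a feasible $\delta$-optimal point. This defines a function $\xi(x)$ with finite range, satisfying $0\le v(\xi)\le3/\delta$ and
$$1\ge\mathbb E[\langle W,X\rangle-v(\xi)]\ge\mathbb E\Phi(W)-5\delta.\tag{11}$$

**Feasibility.** Let $C_p$ be the convex hull of the range of $\zeta_p(\xi)$. By John's theorem, its affine hull has Euclidean coordinates in which $C_p$ contains the unit ball and lies in the ball of radius $4$. Choose $\xi^p$ in the convex hull of the range of $\xi$ with $\zeta_p(\xi^p)=0$ in these coordinates. With $\rho=\delta^2/s$, define
$$\bar\xi=(1-\delta^2)\,\mathcal T\xi+\rho\sum_p\xi^p,$$
where $\mathcal T$ acts coordinatewise and commutes with affine maps.

If $y:=\mathcal T\zeta_p(\xi)$ is within distance $\rho$ of $C_p$, then $\zeta_p(\bar\xi)\in C_p$. Indeed, the error is absorbed by replacing $\zeta_p(\xi^p)=0$ with a point of the unit ball.

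Take a $\rho/20$-net of the unit sphere with at most $C\rho^{-3}$ points. For $w$ in the net, the function
$$b_w=\max_{y'\in C_p}\langle w,y'\rangle-\langle w,\zeta_p(\xi)\rangle$$
takes values in $[0,8]$. By (8), $\mathbb P(\mathcal Tb_w<-\rho/2)\le C\rho^{-2}e^{-k/2}$.

If $y$ is at distance $r>\rho$ from $C_p$, the net point $w$ closest to the outward normal at the projection of $y$ satisfies
$$-\mathcal Tb_w=\min_{y'\in C_p}\langle w,y-y'\rangle\ge r-\frac\rho{20}(r+8)>\frac\rho2.$$
Thus $\bar\xi$ is feasible outside an event of probability at most $Cs\rho^{-5}e^{-k/2}$.

**Value.** Put $V=\langle Z/t,\bar X\rangle-v(\bar\xi)$, where $\bar X$ is the first component of $\bar\xi$. The identities in Lemma A.2 and (11) give $\mathbb EV\ge\mathbb E\Phi(W)-9\delta$. When $\bar\xi$ is feasible, $V\le\Phi(Z/t)$. By (10), $M\le 3s$ and Hölder's inequality,
$$\|V-\Phi(Z/t)\|_{L^{4/3}}\le C(\sqrt s/t+1/\delta).$$
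The exceptional event therefore contributes at most
$$C(\sqrt s/t+1/\delta)\,(s\rho^{-5}e^{-k/2})^{1/4},$$
which is at most $\delta$ for $k\ge C\log(s/\delta)$. We conclude that $\mathbb E\Phi(W)\le\mathbb E\Phi(Z/t)+10\delta$. Replace $\delta$ by $\delta/10$ and use that $\mathbb E\Phi(LZ)$ is nondecreasing in $L\geq0$. ∎

## B Proofs of Theorems 3.2 and 3.3

Let $\Phi(A)=\sup_{X\in\mathcal B}\{\langle A,X\rangle-\Omega(X)\}$. The set $\mathcal B$ lies in the unit ball and adds $n^2+2n$ terms. Hence Theorem 3.4 applies with $\delta=n^{-2}$ and $L^2\le C\ell_s$. From now on, $W=E-J/K$, so that $\langle W,X\rangle=\mathrm{acc}(X)-1/K$.

### B.1 Trading Noise for Signal

**Lemma B.1.** *Let $\kappa\ge\Delta^2$, and suppose that $\gamma:=C\ell_s\kappa^2/d\le1/16$. Put $\tilde A=(1-\gamma)A+\kappa W$. Then*
$$\mathbb E\Phi(\tilde A)\le\mathbb E\Phi(A)+C\kappa/n.$$

*Proof.* Write $\nu=1-\gamma$. The hypothesis implies $d\ge C\log n$ with a large constant. Let $U_{i\alpha}=\mathbf 1[\sigma_i=\alpha]-1/K$, and define $U'$ from $\tau$. The data matrices are $Y=U\Theta+G$ and $Y'=U'\Theta'+G'$, and $W=UU'^\top$.

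**Step 1: Gaussian labels.** Let $G_0$ be an independent $n\times K$ standard Gaussian matrix. Realize $\sigma$ as the balanced labeling maximizing $\sum_i(G_0)_{i\sigma_i}$, which is uniformly distributed.

By symmetry, $\mathbb E[G_0\mid\sigma]$ takes one value on the entries $(i,\sigma_i)$ and another elsewhere. The sum of all entries of $G_0$ is independent of $\sigma$. Hence $\mathbb E[G_0\mid\sigma]=c_1U$ for some $c_1$. Optimizing only over swaps within $\lfloor n/2\rfloor$ disjoint pairs of differently labeled points shows that the expected maximum is at least $\lfloor n/2\rfloor\sqrt{2/\pi}$. Thus $c_1\ge1/4$.

Do the same for $\tau$, and put $\hat G=[G_0,G]$ and $\hat G'=[G_0',G']$. Then $\tilde A=\mathbb E[\hat G\Lambda\hat G'^\top\mid\sigma,\tau,G,G']$, where
$$\Lambda=\begin{pmatrix}(\nu\Theta\Theta'^\top+\kappa I_K)/c_1^2&\nu\Theta/c_1\\ \nu\Theta'^\top/c_1&\nu I_d\end{pmatrix}.$$
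Define $F(\Lambda)=\mathbb E\Phi(\hat G\Lambda\hat G'^\top)$. Jensen's inequality gives $\mathbb E\Phi(\tilde A)\le F(\Lambda)$.

**Step 2: Singular values.** The function $F$ is convex, $n$-Lipschitz, and invariant under left and right orthogonal multiplication. It is therefore monotone under weak majorization of singular values (Marshall et al., 2011).

Identify $d\times d$ matrices with the lower right block. The matrix $\Lambda-\nu I_d$ has rank at most $2K$ and operator norm at most $36\kappa$. Ky Fan's inequality gives $F(\Lambda)\le F(\nu I_d+36\kappa P)$, where $P$ is an orthogonal projection of rank $2K$.

**Step 3: A skew-symmetric perturbation.** Let $P_1,P_2$ be independent $d\times K$ standard Gaussian matrices, and let $Z$ be a $d\times d$ standard Gaussian matrix. Set
$$S=\frac{200\kappa}d(P_1P_2^\top-P_2P_1^\top),\qquad\bar S=\frac{200\kappa\sqrt K}d(Z-Z^\top).$$
The entries of $S$ are centered quadratic forms, $\bar S$ has the same covariance, and $\mathbb E\|S\|^2\le C\kappa^2$. Theorem 3.4, applied conditionally on $\hat G,\hat G'$, gives
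$$\mathbb EF(\nu I_d+S)\le\mathbb EF(\nu I_d+L\bar S)+C\kappa/n.\tag{12}$$

Adding $\nu I_d$ to a skew-symmetric matrix changes each singular value $x$ into $\sqrt{\nu^2+x^2}$. Outside an event of probability $Ce^{-cd}$, the least singular value of $[P_1,P_2]$ is at least $\sqrt d/2$, and $\|Z\|_{\rm op}\le3\sqrt d$. In that case:

- $S$ has $2K$ singular values of size at least $50\kappa$, so $F(\nu I_d+36\kappa P)\le F(\nu I_d+S)$.
- $L^2\|\bar S\|_{\rm op}^2\le\gamma$ and $\nu^2+\gamma\le1$, so $F(\nu I_d+L\bar S)\le F(I_d)$.

By the Lipschitz bound, the exceptional event contributes at most $Cn\kappa Le^{-cd}\le C\kappa/n$. With (12), we get $F(\Lambda)\le F(I_d)+C\kappa/n$.

**Step 4: Restoring the means.** Since $\mathbb E[A\mid G,G']=GG'^\top$, Jensen's inequality gives $F(I_d)\le\mathbb E\Phi(A)$. ∎

### B.2 Proof of Theorem 3.2

Every solution $X$ of (1) is a subgradient of $\Phi$ at $A$. Hence
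$$\kappa\,(\mathrm{acc}(X)-1/K)\le\gamma\langle A,X\rangle+\Phi(\tilde A)-\Phi(A).\tag{13}$$
Take $\kappa=\Delta^2$. We claim that $f=\Phi(A)$ and $f=\Phi(\tilde A)$ both satisfy
$$\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cnu^2/d},\qquad0<u\le d.\tag{14}$$

First fix the labels. Plans in $\mathcal B$ have operator norm $1/n$, so the gradient of $f$ in $(G,G')$ satisfies $\|\nabla f\|^2\le(\|Y\|^2+\|Y'\|^2)/n^2$ almost everywhere. The inequality of Pisier (1986) gives
$$\mathbb Ee^{x(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2x^2\|\nabla f\|^2/8}\le e^{Cx^2d/n}\qquad(|x|\le cn).$$
This proves (14) conditionally on the labels.

Next, swapping two labels changes only two rows or two columns of the input. The conditional mean of $f$ changes by at most $C(\Delta^2+\Delta\sqrt\ell)/n\le C\sqrt d/n$. The bounded-differences inequality for random permutations (Ledoux, 2001) completes the proof of (14).

We may assume $\beta\ge C/n$, since otherwise the theorem is vacuous. Lemma B.1 and (14) give $\Phi(\tilde A)-\Phi(A)\le\beta\Delta^2$ outside an event of probability $Ce^{-cn\epsilon^2\beta^2}$. A union bound over $\mathcal R$ and (13) prove (3).

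With probability at least $1-1/n$, we have $\|A\|_\infty\le C\sqrt{d\ell}$. Substituting this in (3) gives the accuracy bound.

For the error bound, note that $\langle A,X^*\rangle$ has conditional mean $\frac1K\sum_\alpha\langle\theta_\alpha,\theta_\alpha'\rangle\le\Delta^2$ given the labels. The same Gaussian concentration gives $\langle A,X^*\rangle\le2\Delta^2$ with the required probability. Using
$$\langle A,X\rangle\le\langle A,X^*\rangle+2\|A\|_\infty\,\mathrm{err}(X)$$
in (13), we obtain
$$\tfrac12-\mathrm{err}(X)\le2\gamma+\beta+C\ell_s\epsilon\sqrt\ell\;\mathrm{err}(X).$$
Since $2\gamma+\beta\le1/4$, the result follows. ∎

### B.3 Proof of Theorem 3.3

Here $s\le Cn^3$, so $\ell_s\le C\ell^{3/2}$. Take $\kappa=\sqrt d\,(\epsilon+\Delta/\sqrt h)$. We may assume $\kappa\le c\sqrt d/\ell^2$, since the claim is otherwise trivial. Then $\gamma\le1/16$.

Suppose that two sets of weights differ by factors of at most $e^x$. Replacing $X$ by $e^{-x}X+(1-e^{-x})J/n^2$ multiplies every norm in (2) by $e^{-x}$. Hence the two value functions differ by at most $2x\|M\|_\infty$ at any input $M$.

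Repeat the proof of Lemma B.1 with the following weights.

- In Steps 1 and 4, compute them from $G,G'$, on which those steps condition.
- In Steps 2 and 3, compute them from $\hat G,\hat G'$. They depend only on $\hat G\hat G^\top$ and $\hat G'\hat G'^\top$, so $F$ keeps its invariance.

Starting and ending with the actual weights, we switch weights four times, at the inputs $\tilde A$, $\hat G\Lambda\hat G'^\top$, $GG'^\top$ and $A$. The largest entry of each input has root mean square at most $C\sqrt{d\ell}$. The largest change in a squared distance has root mean square at most $C\Delta^2\ell$. Thus Lemma B.1 holds with the additional error $C\Delta^2\ell^{3/2}\sqrt d/h$.

Taking expectations in (13) gives
$$\mathbb E\,\mathrm{acc}(X)-\frac1K\le\frac{C\ell_s\kappa\sqrt\ell}{\sqrt d}+\frac{C\Delta^2\ell^{3/2}\sqrt d}{h\kappa}+\frac Cn.$$
Our choice of $\kappa$ gives the claim. ∎

## C Proof of Theorem 4.1

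Use the uncentered means $\Delta\mathbf e_\alpha$. Then $A=\Delta^2E+N$, with
$$N_{ij}=\Delta(g_{i,\tau_j}+g'_{j,\sigma_i})+\langle g_i,g_j'\rangle.$$
Put $\Gamma=I-J/n$. On $\mathcal B$, we may replace $A$ by $\bar A=\Gamma A\Gamma$.

The probabilistic estimates below are standard Gaussian, Bernstein and Gaussian matrix bounds (Vershynin, 2018). Each holds with probability $1-n^{-10}$, so we can take a union bound over all groups and indices. By Chernoff's bound for sampling without replacement, we may also assume that every group contains at least $q/(2K)$ points of each class.

### C.1 Each Group Selects the True Partition

Fix $T\in\mathcal G$, and let $P=\Pi_T$ be the projection for its true partition. We show that $P$ is the unique maximizer of $\|\bar A\Pi\|$ over $\mathcal P(T)$. The decomposition we use is standard for relaxed $K$-means (Giraud and Verzelen, 2018).

Let $\Pi\ne P$ and $R=\Pi-P$. Let $\mu_j$ be the weight that row $j$ of $\Pi$ places outside the class of $j$, and put $\mu=\sum_j\mu_j>0$. We have $R\mathbf 1=0$, $\operatorname{tr}R=0$ and $\|RP\|_1=2\mu$. Moreover,
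$$R=(I-P)\Pi(I-P)+RP+PR-PRP.$$
The first term is positive semidefinite, with trace $\sum_j\mu_jP_{jj}\le2K\mu/q$.

Let $E'_{jj'}=\mathbf 1[\tau_j=\tau_{j'}]$, and define $\mathcal E$ by
$$A^\top\Gamma A=m\Delta^4(E'-J/K)+(n-1)dI+\mathcal E.$$
Since $\langle E',R\rangle=-\mu$, we obtain
$$\|\bar A\Pi\|^2-\|\bar AP\|^2\le-\mu\Big(m\Delta^4-\frac{2K}q\|\mathcal E_{TT}\|_{\rm op}-6\|\mathcal EP\|_\infty\Big).\tag{15}$$

To estimate $\mathcal E$, let $Y_1'$ be the first $K$ columns of $Y'$. Then $\Gamma A=\Delta UY_1'^\top+\Gamma GY'^\top$ and $U^\top U=m(I-J/K)$. Put $\Xi=G^\top\Gamma G-(n-1)I$. Expanding $A^\top\Gamma A$ gives three kinds of terms.

- The term $\Delta^2Y_1'U^\top UY_1'^\top$ equals $m\Delta^4(E'-J/K)$ up to entries of size $O(n\Delta^3\sqrt\ell)$.
- The cross terms are Gaussian given $Y'$ and the labels, with entries of size $O(\Delta^2\sqrt{nd\ell})$.
- The last term is $(n-1)Y'Y'^\top+Y'\Xi Y'^\top$, and $Y'Y'^\top-G'G'^\top$ has entries of size $O(\Delta^2)$.

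Consequently, up to entries of size $O(n\Delta^3\sqrt\ell)$, the matrix $\mathcal E$ equals
$$\mathcal E_0=(n-1)(G'G'^\top-dI)+Y'\Xi Y'^\top.$$

We have $\|G'_TG_T'^\top-dI\|_{\rm op}\le C\sqrt{dq}$ and $\|Y'_T\|^2_{\rm op}\le Cd$. The compression of $\Xi$ to the row space of $Y'_T$ has norm at most $C\sqrt{nq}$. Since $n\ge d$, it follows that $\|(\mathcal E_0)_{TT}\|_{\rm op}\le Cn\sqrt{dq}$.

Each column $w$ of $P$ has $\|w\|^2\le2K/q$. Hence
$$\|(G'G'^\top-dI)w\|_\infty\le C\sqrt{d\ell/q},\qquad\|Y'\Xi Y'^\top w\|_\infty\le Cd\sqrt{n\ell/q}.$$
The bracket in (15) is therefore at least $m\Delta^4-Cn(\Delta^3\sqrt\ell+\sqrt{d\ell/q})$. This is positive under our hypotheses.

### C.2 The Resulting Plan

Drop the constraint $X\in\mathcal B$ and minimize $-\langle\bar A,X\rangle+\Omega(X)$. The problem separates over groups into
$$\min\ -\sum_\Pi\langle\bar A\Pi,V_{T,\Pi}\rangle+\frac1{2\lambda}\Big(\sum_\Pi\|V_{T,\Pi}\|\Big)^2.$$
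By C.1 and Cauchy–Schwarz, the unique minimizer has $V_{T,\Pi_T}=\lambda\bar A\Pi_T$ and all other variables zero. Thus
$$X=J/n^2+\lambda\bar AQ,\qquad Q=\frac1n\sum_T\Pi_T.$$

The matrix $Q$ is symmetric, doubly stochastic and supported within classes. Therefore $WQ=W$, $Q$ commutes with $\Gamma$, and $X$ has the correct marginals.

The diagonal entries of $Q$ are at most $2K/q$, and the others are at most $8K/n$. Its columns consequently have norm at most $C/q$, which gives
$$\|\Gamma NQ\Gamma\|_\infty\le4\|NQ\|_\infty\le C\big(\Delta\sqrt\ell+\sqrt{d\ell}/q\big)\le\eta\Delta^2/K.$$
With the stated $\lambda$,
$$X=(1-\eta)X^*+\eta J/n^2+\lambda\Gamma NQ\Gamma\ \ge\ (1-\eta)X^*.$$
In particular, $X\in\mathcal B$, so it is also the unique solution of (1). ∎

## D Proof of Theorem 4.2

Take the labels to be $\pm1$, and put $\omega=\Delta^2/\lambda$. Call $(i,j)$ *internal* if $\sigma_i=\tau_j$ and *external* otherwise. Call a positive matrix *balanced* if the internal entries of every row and every column average to $1$.

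By Sinkhorn's theorem, there is a balanced matrix of the form
$$F_{ij}=\exp(A_{ij}/\lambda-u_i-v_j),$$
and $X^\lambda_{ij}=F_{ij}E_{ij}/(mn)$.

### D.1 A Certificate Matrix

**Lemma D.1.** *With probability $1-o(1)$, there are a choice of $F$ and a matrix $\hat F$ with entries in $(0,2]$ such that:*

1. *$\hat F\ge F$, with equality on internal entries.*
2. *The external entries of each row of $\hat F$ average to $1-\omega/2$.*
3. *With $H=\hat F-(1-\omega/4)J$, we have $\tau_j\tau_{j'}(H^\top H)_{jj'}>0$ for all $j\ne j'$.*

*Proof.* We use a stability property of matrix scaling. If an $m\times m$ matrix has entries in $[1/2,2]$ and row and column averages $1+O(\delta)$, with $\delta\to0$, then its scaling factors can be chosen to be $1+O(\delta)$.

To see this, recall that such a matrix contracts Hilbert's projective metric by a fixed factor $c<1$ (Birkhoff's theorem; see Franklin and Lorenz, 1989). The row and column factors $x,y$ therefore satisfy $\operatorname{osc}(\log x)\le c\operatorname{osc}(\log y)+O(\delta)$, and the same with $x,y$ exchanged. Both oscillations are thus $O(\delta)$, and we normalize $x_1=1$.

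The centered means are $\pm\theta$, with $\|\theta\|^2=\Delta^2/2$. Write $A=A^0+N$, where $A^0$ is the contribution of the coordinate along $\theta$. The matrix $N$ is independent of $A^0$ and the labels. With probability $1-o(1)$, uniformly in $i,j$,
$$A^0_{ij}/\lambda=\tfrac\omega2\sigma_i\tau_j+o(\omega).$$
Balance the matrix $\exp(A^0_{ij}/\lambda-\omega/2)$, applying the stability property to each internal block. This gives a matrix $F^0$, independent of $N$, with internal entries $1+o(\omega)$ and external entries $1-\omega+o(\omega)$.

Put
$$Z_{ij}=\exp\big(N_{ij}/\lambda-d/(2\lambda^2)\big)-1,\qquad\rho=d^{-1/4-a}.$$
Since $a<1/4$, we have $\rho=o(\omega^2)$, and $\rho$ exceeds $d^{-1/2}$ by a power of $d$. Also $\|Z\|_\infty=o(1)$ with probability $1-o(1)$.

Condition on the target noise. With probability $1-o(1)$, the Gram matrix of its part orthogonal to $\theta$ is $dI+O(\sqrt{d\ell})$ entrywise. The rows of $Z$ are then independent, and their entries have bounded moments of every fixed order. The Gaussian moment generating function shows that $Z_{ij}$ and $Z_{ij}Z_{ij'}$, for $j\ne j'$, have conditional means $O(\rho)$. Rosenthal's inequality gives
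$$\frac1n\sum_iw_iZ_{ij}=O(\rho),\qquad\frac1n\sum_iw_iZ_{ij}Z_{ij'}=O(\rho)\tag{16}$$
with probability $1-o(1)$. This holds simultaneously for all $j\ne j'$ and for any polynomial number of bounded weight vectors independent of $N$. The same holds with rows and columns exchanged.

The matrix with entries $F^0_{ij}(1+Z_{ij})$ is therefore balanced up to $O(\rho)$. By stability, we may take
$$F_{ij}=F^0_{ij}(1+Z_{ij})(1+O(\rho)).$$
Set $\hat F=F$ on internal entries. On external entries, set
$$\hat F_{ij}=(1-\omega/2)\,\frac{1+Z_{ij}}{1+\bar Z_i},$$
where $\bar Z_i=O(\rho)$ is the average of the external entries in row $i$ of $Z$. Properties 1 and 2 follow.

Finally, let $\hat F^0$ equal $F^0$ on internal entries and $1-\omega/2$ on external entries, and put $H^0=\hat F^0-(1-\omega/4)J$. Then
$$H_{ij}=H^0_{ij}+\hat F^0_{ij}Z_{ij}+O(\rho),\qquad H^0_{ij}=\tfrac\omega4\sigma_i\tau_j+o(\omega).$$
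Both $H^0$ and $\hat F^0$ are independent of $N$. By (16), for $j\ne j'$,
$$\frac1n(H^\top H)_{jj'}=\frac{\omega^2}{16}\tau_j\tau_{j'}+o(\omega^2)+O(\rho),$$
which proves property 3. ∎

### D.2 Optimality and Uniqueness

On $\mathcal B$, up to a positive factor and an additive constant, the lifted objective is
$$\mathcal J=\sum_{i,j}\Big[\phi\big(\tilde{\mathbb E}_ie_j,\tilde{\mathbb E}_iz_j,\tilde{\mathbb E}_iz_j^2\big)-\tilde{\mathbb E}_i[z_j]\log F_{ij}\Big].$$
Let $\tilde{\mathbb E}_i$ be evaluation at $e_j=E_{ij}$ and $z_j=F_{ij}E_{ij}$. This choice satisfies (a)–(c), represents $X^\lambda$, and has $\mathcal J=0$.

Now take any feasible point. For row $i$, put
$$r_j=\hat F_{ij}e_j-z_j,\qquad R_i=\sum_j\hat F_{ij}e_j-m,\qquad V_i=\sum_j\tilde{\mathbb E}_ir_j^2.$$
For any measure $\nu$ admissible in the definition of the $(i,j)$ term,
$$\tilde{\mathbb E}_ir_j^2=\int(\hat F_{ij}-z)^2d\nu\ \ge\ (\tilde{\mathbb E}_ir_j)^2,$$
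because $\nu$ has mass at most $1$. We also have $z\log(z/f)\ge z-f+(z-f)^2/4$ for $z\in[0,2]$ and $f\in(0,2]$. Together with $\hat F\ge F$, this gives
$$\mathcal J\ge\sum_i\big(-\tilde{\mathbb E}_iR_i+V_i/4\big).\tag{17}$$

**Local squares.** Write $f_S=\sum_{j\in S}\hat F_{ij}$. For every set $T$ of $q$ columns, constraint (c) gives
$$\tilde{\mathbb E}_i\Big(\sum_{j\in T}r_j\Big)^2\ge\sum_{S\subseteq T}\big(p_Sf_S^2-2f_Sw_S+w_S^2/p_S\big)\ge0.$$
Averaging over $T$ gives $\sum_{j\ne j'}\tilde{\mathbb E}_i[r_jr_{j'}]\ge-\frac{n-1}{q-1}V_i$. Since $R_i-\sum_jr_j=z_{[n]}-m$, constraint (a) yields
$$\tilde{\mathbb E}_iR_i^2=\tilde{\mathbb E}_i\Big(\sum_jr_j\Big)^2\ge-\frac{2n}qV_i.\tag{18}$$

**Combining the rows.** Put $t=m\omega/2$. By Lemma D.1, every row $\hat F_i$ sums to $2m-t$, and $\langle\hat F_i,\tau\rangle=\sigma_it$. Therefore
$$\langle\hat F_i,\chi\rangle=t+2R_i.\tag{19}$$
Squaring and applying (b), we get
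$$-\tilde{\mathbb E}_iR_i=\frac1{4t}\hat F_i^\top(\tau\tau^\top-\Sigma)\hat F_i+\frac1t\tilde{\mathbb E}_iR_i^2.$$

The matrix $\tau\tau^\top-\Sigma$ has zero diagonal and annihilates $\mathbf 1$, so we may replace $\hat F$ by $H$ in the quadratic form. Also $2n/(qt)=8/(q\omega)\le1/8$. Substituting in (17) and using (18), we obtain
$$\mathcal J\ge\frac1{4t}\sum_{j\ne j'}\tau_j\tau_{j'}(H^\top H)_{jj'}\,\big(1-\tau_j\tau_{j'}\Sigma_{jj'}\big)+\frac18\sum_iV_i.\tag{20}$$
Constraint (c) implies $|\Sigma_{jj'}|\le1$. Every term in (20) is thus nonnegative, and $X^\lambda$ is optimal.

**Uniqueness.** Let $X$ be any solution, and take a sequence of auxiliary variables for it with $\mathcal J\to0$. By (20), $\Sigma\to\tau\tau^\top$ and $V_i\to0$. In particular, $\tilde{\mathbb E}_ir_j\to0$ and $\tilde{\mathbb E}_iR_i\to0$. Constraint (c) gives
$$|\tau_j\tilde{\mathbb E}_i\chi_j-\tau_{j'}\tilde{\mathbb E}_i\chi_{j'}|\le1-\tau_j\tau_{j'}\Sigma_{jj'}\to0.$$
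Along a subsequence, therefore, $\tilde{\mathbb E}_i\chi\to c_i\tau$ for some scalars $c_i$. Taking limits in (19) gives $c_i\sigma_it=t$, so $c_i=\sigma_i$ and $\tilde{\mathbb E}_ie_j\to E_{ij}$. Finally, $\tilde{\mathbb E}_ir_j\to0$ gives $mnX_{ij}=F_{ij}E_{ij}$. Hence $X=X^\lambda$. ∎

## E Proof of Theorem 3.1

We have $\epsilon=d^{-a}$, $\ell_s=d^{b+o(1)}$ and $n\epsilon^2\ge\Delta^4$. Whenever $b<2a$, Theorem 3.2 applies with $\beta=1/\Delta$. This gives part 1 and the lower bound in part 4.

For part 2, apply Theorem 4.1 with $q=\lfloor c\,d^{\min(b,1/2)}\rfloor$. For small $c$, the size is at most $s$. The exponent of $d$ in $q\Delta^8$ exceeds $2-3a\ge1$, and $\eta\to0$.

The same choice gives the upper bound in part 4. There $b/2<a<b\le1/3$, so $1/\Delta=d^{a/2-1/4}\le d^{a-b}$ and $\eta=d^{a-b+o(1)}$.

Part 3 follows from Theorem 4.2, whose regularizer has size $n^{O(q)}=\exp(O(d^a\log^2n))\le s$. ∎
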